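# SOLVING MIN-SUM PERMUTATION FLOW SHOPS IN SMOOTHED SUBEXPONENTIAL TIME BY LAGRANGIAN RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give exact algorithms for strongly NP-hard sequencing problems in which the processing time vectors of the $n$ jobs are drawn independently from arbitrary densities on the unit cube, bounded by a constant, and then rounded. For total completion time in the two-machine flow shop, the expected running time is $\exp(O(n^{1/2}\log^{3/2}n))$. For the permutation flow shop with any fixed number of machines, release dates, and job costs whose slopes lie between two positive constants, it is $\exp(O(n^{2/3}\log^2 n))$, provided that the rounding retains at least $\log n$ bits. Under the same proviso, the latter bound holds for single-machine total weighted tardiness with weights of bounded ratio. Release dates and costs are fixed before the draw, and polynomial factors are omitted. The proofs rest on a Lagrangian relaxation built around an unknown optimal schedule and on a dominance criterion that interchanges many pairs of jobs at once.

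**Keywords**

Flow shop scheduling, Lagrangian relaxation, dominance criteria, smoothed analysis, exact algorithms.

## 1. Introduction

In a *permutation flow shop*, $n$ jobs visit machines $1,\dots,m$ in that order, and every machine processes them in the same sequence, one at a time and without interruption. Job $j$ has a vector $p_j=(p_{1j},\dots,p_{mj})$ of positive processing times, a release date $r_j\ge0$, and a non-decreasing cost function $f_j$. If $C_j$ denotes its completion time on machine $m$, the task is to find a sequence that minimizes $\sum f_j(C_j)$.

The classical case is $F2\,||\sum C_j$, for which permutation schedules entail no loss (Conway et al. [3]). It is NP-hard in the strong sense (Garey et al. [10]), as are the single-machine problems $1\,|r_j|\sum C_j$ and $1\,||\sum w_jT_j$ [17, 18]. Ignall and Schrage [14] solved it by branch-and-bound. Van de Velde [22] added Lagrangian bounds, precedence constraints deduced from those bounds, and dominance criteria. He reported that random instances become difficult beyond 25 jobs. Stronger relaxations have followed [13], and Detienne et al. [5] solve instances with 100 jobs.

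This line of work measures progress by experiments on random instances. It leaves open how fast the effort needed to solve such instances has to grow with $n$. The worst-case guarantees that come from dynamic programming over subsets are exponential (Held and Karp [11]; see Shang [20] for later work). Probabilistic analyses establish the asymptotic optimality of priority rules [15, 23], and there is an approximation scheme for weighted completion time (Fishkin et al. [9]), but neither kind of result yields an optimal schedule. The smoothed polynomial algorithms of Beier and Vöcking [2] require a pseudopolynomial algorithm, which does not exist here unless P = NP.

We show that the growth is subexponential, for every bounded distribution of the processing times. We use the bounded-density form [2, 8] of smoothed analysis [21]. Let $\xi_1,\dots,\xi_n$ be independent random vectors in $(0,1]^m$, each with its own density, bounded by $\varphi$. Let $p_j$ be obtained by rounding every component of $\xi_j$ up to a multiple of $1/P$. Release dates and cost functions are fixed before the draw. We call the result a *$\varphi$-smooth instance with precision $P$*. The case $\varphi=1$ is, after scaling, the customary uniform distribution on $\{1,\dots,P\}$ [16, 22]. Larger values of $\varphi$ allow correlated machines and small random perturbations of arbitrary instances.

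A function $f$ has *slope in* $[\rho_0,\rho]$ if $\rho_0(y'-y)\le f(y')-f(y)\le\rho(y'-y)$ whenever $y\le y'$. The parameters $\varphi$, $\rho$ and $P$ are positive integers known to the algorithm. Release dates are rational, and costs can be evaluated exactly in polynomial time. Running times are stated up to a polynomial in the input length, and implied constants may depend on $m$.

**THEOREM 1**

*On $\varphi$-smooth instances with precision $P\ge n$, each of the following problems can be solved to optimality in expected time*
$$\exp\big(O((\varphi\rho)^{1/3}\,n^{2/3}\log^2n)\big):$$

*(a) the permutation flow shop problem with a fixed number of machines, arbitrary release dates, and cost functions with slope in $[1,\rho]$;*

*(b) $1\,||\sum w_jT_j$ with arbitrary non-negative due dates and $1\le w_j\le\rho$.*

Part (a) includes total weighted completion time and total weighted flow time with weights in $[1,\rho]$. The exponent $2/3$ does not depend on the number of machines. For the two-machine problem it can be lowered.

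**THEOREM 2**

*On $\varphi$-smooth instances with any precision, $F2\,||\sum C_j$ can be solved to optimality in expected time*
$$\exp\big(O(\varphi^{1/2}\,n^{1/2}\log^{3/2}n)\big).$$

The algorithms are deterministic and always return an optimal schedule; the distribution affects only their running time. To our knowledge, no bound $\exp(O(n^\theta))$ with $\theta<1$ was known for any of the three strongly NP-hard problems named above, even for the uniform distribution with $P\ge n$.

The closest earlier results concern random 0–1 programs with a fixed number of constraints (Dyer and Frieze [7]; Dey et al. [6]). There, a small duality gap implies that an optimal solution rarely acts against a large reduced cost, and a union bound over the multipliers shows that small reduced costs are scarce. We borrow this plan. The obstacle is that a flow shop has $mn$ multipliers, as many as there are random numbers. We overcome it with a relaxation whose multipliers yield machine prices of bounded total variation, so that they have a short approximate description. The final step, dynamic programming over a restricted family of job sets, is a standard device [4, 19].

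Section 2 develops the relaxation and derives a small family of candidates for the initial sets of an optimal sequence. Section 3 obtains a smaller family for two machines from a dominance criterion. Section 4 proves Theorems 1 and 2, and shows that similar worst-case bounds would carry over to Partition. Section 5 discusses the limitations of the results.

## 2. The relaxation

Throughout, $n\ge2$ and $\ell=1+\lfloor\log_2n\rfloor$. The $\ell$ intervals $(2^{-i-1},2^{-i}]$, $0\le i<\ell$, cover $[1/n,1]$; we call them the *size classes*.

For a sequence $\sigma$, let $\sigma(k)$ be the job in position $k$. The sets $\{\sigma(1),\dots,\sigma(k)\}$, $0\le k\le n$, are its *initial sets*. All operations are scheduled as early as possible. Let $s_k$ be the starting time of $\sigma(k)$ on machine 1 and $y_k$ its completion time on machine $m$. Put $Z_{hk}=\sum_{l\le k}p_{h\sigma(l)}$, with $Z_{h0}=0$. The usual critical path formula reads
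$$y_k=\max_{1\le k_0\le k_1\le\dots\le k_m=k}\Big\{r_{\sigma(k_0)}+\sum_{h=1}^m\big(Z_{h,k_h}-Z_{h,k_{h-1}-1}\big)\Big\}.\tag{1}$$
The same formula with $g$ in place of $m$ gives the completion times on machine $g$. Since the operations on a path are executed one after another, we also have
$$s_{k_0}+\sum_{h=1}^m\big(Z_{h,k_h}-Z_{h,k_{h-1}-1}\big)\le y_{k_m}\qquad(1\le k_0\le\dots\le k_m\le n).\tag{2}$$

In this section, all cost functions have slope in $[0,\rho]$, and $\sigma$ is an optimal sequence, of cost OPT. We regard its positions as fixed time slots and allow the jobs to be redistributed over them.

Position $k$ is *eligible* for job $j$ if $r_j\le s_k$. A *fractional assignment* is a non-negative matrix $x=(x_{jk})$, supported on eligible pairs, with $\sum_kx_{jk}=1$ for each $j$. A position may receive any number of jobs. Define
$$F(x)=\sum_{j,k}f_j(y_k)x_{jk},\qquad L_{hk}(x)=\sum_j\sum_{l\le k}p_{hj}x_{jl},\qquad\Delta(x)=\max_{h,k}|L_{hk}(x)-Z_{hk}|.$$
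We will dualize the load conditions $L_{hk}(x)=Z_{hk}$. As $\sigma$ is unknown, the resulting multipliers cannot be computed. We will instead enumerate approximations to them.

### 2.1. BOUNDING THE DUALITY GAP

Put $D=2m\ell^2$ and $M=2m\rho n$. The first lemma applies the rounding argument of Beck and Fiala [1] to dyadic intervals.

**LEMMA 1**

*For each fractional assignment $x$, there is an integral one $\hat x$ with $F(\hat x)\le F(x)$ and $\Delta(\hat x)\le\Delta(x)+D$.*

*Proof*

Consider the intervals $I=\{(i-1)2^e+1,\dots,i2^e\}$ contained in $\{1,\dots,n\}$. Each position lies in at most $\ell$ of them, and each set $\{1,\dots,k\}$ is a disjoint union of at most $\ell$ of them. For each machine $h$ and interval $I$, form the *row* $\sum_j\sum_{l\in I}p_{hj}x_{jl}$. The coefficients of any one variable add up to at most $m\ell$ over all rows.

Let $V$ be the set of variables strictly between 0 and 1, and suppose that $V\ne\emptyset$. Call a row *active* if its coefficients on $V$ add up to more than $2m\ell$. Fewer than $|V|/2$ rows are active. At most $|V|/2$ jobs have a variable in $V$, because each such job has at least two. Hence, there is a non-zero direction, supported on $V$, that preserves all active rows and all sums $\sum_kx_{jk}$. Choose its sign so that $F$ does not increase, and move until another variable reaches 0 or 1. Repeat until $V$ is empty.

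A row keeps its value while it is active, and afterwards changes by at most $2m\ell$ in total. Thus, each $L_{hk}$ changes by at most $2m\ell^2$. □

Given *prices* $\alpha_1,\dots,\alpha_n\in\mathbb R^m$, the *charge* of job $j$ in position $k$ is $f_j(y_k)+\alpha_k\cdot p_j$. The *regret* of job $j$ is its charge in the position it holds in $\sigma$, minus its smallest charge in an eligible position. Regrets are non-negative.

**THEOREM 3**

*There are prices for which the regrets add up to at most $MD$ and, with $\alpha_{n+1}=0$,*
$$\sum_{k=1}^n\|\alpha_k-\alpha_{k+1}\|_1\le M.\tag{3}$$

*Proof*

Take any fractional assignment $x$ and round it to $\hat x$ by Lemma 1. Let $\kappa(j)$ be the position of job $j$ in $\hat x$, and sequence the jobs in order of non-decreasing $\kappa(j)$.

Consider a critical path for a job $j$ in this new sequence. It starts at the release date of some job $j_0$ and runs on machine $h$ from job $j_{h-1}$ to job $j_h$, where $j_m=j$. Put $k_h=\kappa(j_h)$. The part of the path on machine $h$ has length at most
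$$L_{h,k_h}(\hat x)-L_{h,k_{h-1}-1}(\hat x)\le Z_{h,k_h}-Z_{h,k_{h-1}-1}+2\Delta(\hat x).$$
Eligibility gives $r_{j_0}\le s_{k_0}$. By (2), job $j$ is therefore completed by time $y_{\kappa(j)}+2m\Delta(\hat x)$. The new sequence costs at least OPT, so
$$\mathrm{OPT}\le F(\hat x)+M\Delta(\hat x)\le F(x)+M\Delta(x)+MD.\tag{4}$$

Now form the Lagrangian
$$\mathcal L(x,\lambda)=F(x)+\sum_{h,k}\lambda_{hk}\big(L_{hk}(x)-Z_{hk}\big).$$
Its maximum over $\|\lambda\|_1\le M$ is $F(x)+M\Delta(x)$. By (4) and the minimax theorem, there is a $\lambda$ with $\|\lambda\|_1\le M$ and $\min_x\mathcal L(x,\lambda)\ge\mathrm{OPT}-MD$.

Let the $h$th component of $\alpha_l$ be $\sum_{k\ge l}\lambda_{hk}$. Then (3) holds, and the coefficient of $x_{jl}$ in $\mathcal L$ is the charge of job $j$ in position $l$. For the assignment given by $\sigma$, the Lagrangian equals OPT. The sum of the regrets is thus $\mathrm{OPT}-\min_x\mathcal L(x,\lambda)\le MD$. □

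### 2.2. PRICE LISTS

For the remainder of section 2, the instance is $\varphi$-smooth, and we assume that
$$P\ge n,\qquad\varphi\rho\le n,\qquad r_j\le2mn\ \text{ for all }j.\tag{5}$$
Then $y_k\le3mn$ for all $k$. Put
$$t=\big\lceil(\varphi\rho n^2)^{1/3}\big\rceil,\qquad c=\lceil\rho n\ell/t\rceil,\qquad K=\lfloor5m\rho n/c\rfloor+1.$$
Note that $t\le n$ and $\rho\le c\le2\rho n\ell/t$.

An *offer* is a triple $(E,u,\beta)$, where $E$ is one of the at most $n+1$ sets of the form $\{j:r_j\le s\}$, $u\in\{0,\dots,3mn\}$, and $\beta\in\{-M,\dots,M\}^m$. The offer is *open* to job $j$ if $j\in E$, and its *charge* for that job is $f_j(u)+\beta\cdot p_j$. A *price list* is a set of at most $K$ offers. An offer in a list is *cheap* for job $j$ if it is open to $j$ and its charge is within $7mc$ of the smallest charge of an open offer in the list.

There are $n^{O(K)}=\exp(O(t))$ price lists, and the collection of all lists does not depend on the processing times.

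**LEMMA 2**

*There is a price list in which all but at most $4m^2t\ell$ jobs $j$ have a cheap offer $(E,u,\beta)$ with*
$$C_j-c-1<u\le C_j,\tag{6}$$
*where $C_j$ is the completion time of job $j$ in $\sigma$.*

*Proof*

Take the prices of Theorem 3. The numbers
$$\omega_k=\rho y_k+\sum_{l<k}\|\alpha_l-\alpha_{l+1}\|_1$$
increase with $k$ and lie in $[0,5m\rho n]$. Grouping positions by the value of $\lfloor\omega_k/c\rfloor$ gives at most $K$ blocks of consecutive positions. For a block with first position $k'$ and last position $k''$, put the offer
$$\big(\{j:r_j\le s_{k''}\},\ \lfloor y_{k'}\rfloor,\ \lfloor\alpha_{k'}\rfloor\big)$$
in the list, rounding componentwise. By (3), its price vector lies in the allowed range. For any job, the charge of this offer differs from the charge in any position of the block by at most $c+\rho+m\le3mc$.

At most $MD/c\le4m^2t\ell$ jobs have regret greater than $c$. Let $j$ be any other job. The offer of its own block is open to it and satisfies (6). If another offer is open to $j$, then the last position of that offer's block is eligible for $j$. Hence, the charge of its own offer exceeds that of the other by at most $c+6mc\le7mc$. □

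### 2.3. THE INITIAL SETS

For each $\tau\in\{0,\dots,3mn\}$, let $J_\tau$ be a given set of jobs, not depending on the processing times, whose cost functions have slope at least 1 on $[\tau,\infty)$. For Theorem 1(a), $J_\tau$ will contain all jobs. Put
$$\gamma=11m^2c,\qquad\varepsilon=2\gamma/t,$$
and note that $\varepsilon\ge1/n$.

Fix a price list and a value of $\tau$. A job $j\in J_\tau$ is

- *early* if it has a cheap offer with $u\le\tau$;
- *late* if it has a cheap offer with $u\ge\tau+tp_{mj}$;
- *undecided* if it is both early and late, or if $p_{mj}\le\varepsilon$.

The next lemma exploits the fact that scaling up a job increases the importance of machine prices relative to its completion cost. Along a ray, a job can therefore be nearly indifferent between an early and a late offer only on a short segment.

**LEMMA 3**

*For a fixed price list and a fixed $\tau$, the expected number of undecided jobs is $O(t\ell^2)$.*

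*Proof*

We show that each job $j\in J_\tau$ is undecided with probability $O(\varphi\varepsilon\ell)$. This suffices, since
$$n\varphi\varepsilon\ell=O(\varphi\rho n^2\ell^2/t^2)=O(t\ell^2).$$
We may assume that $\varepsilon<1$.

Only offers open to $j$ are considered. Call an offer *good at* $\xi\in(0,1]^m$ if $f_j(u)+\beta\cdot\xi$ is within $\gamma$ of the smallest such value in the list. Let $Q$ be the set of points $\xi$ whose last component $z$ exceeds $\varepsilon$ and at which there are both a good offer with $u\le\tau$ and a good offer with $u\ge\tau+tz$.

Replacing $p_j$ by $\xi_j$ changes each charge by at most $mM/P\le2m^2c$. Hence, every cheap offer is good at $\xi_j$. As $\xi_j\le p_j$, job $j$ can be undecided only if $\xi_j\in Q$ or the last component of $\xi_j$ is at most $\varepsilon$. The latter event has probability at most $\varphi\varepsilon$.

Let $q=(v,1)$ with $v\in(0,\infty)^{m-1}$, and suppose that $zq$ and $z'q$ belong to $Q$, with $z<z'$. Take an offer $(E,u,\beta)$ that is good at $zq$ and has $u\ge\tau+tz$. Take an offer $(E',u',\beta')$ that is good at $z'q$ and has $u'\le\tau$. Then
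$$g:=f_j(u)-f_j(u')\ge f_j(u)-f_j(\tau)\ge tz,$$
and
$$g+z(\beta-\beta')\cdot q\le\gamma,\qquad-g-z'(\beta-\beta')\cdot q\le\gamma.$$
Multiplying these inequalities by $z'$ and $z$, respectively, and adding, we obtain $(z'-z)g\le\gamma(z+z')$. Therefore,
$$(z'-z)(tz-\gamma)\le2\gamma z.$$
Since $tz>2\gamma$, it follows that $z'-z\le4\gamma/t=2\varepsilon$.

In the coordinates $(v,z)$, the volume element is $z^{m-1}\,dz\,dv$. Put $\mu(v)=\max\{1,\|v\|_\infty\}$. On $Q$ we have $\varepsilon<z\le1/\mu(v)$, so
$$\operatorname{vol}(Q)\le2\varepsilon\int_{\mu(v)\le1/\varepsilon}\mu(v)^{-(m-1)}\,dv=2\varepsilon\big(1+(m-1)\ln(1/\varepsilon)\big)=O(\varepsilon\ell).$$
For $m=1$, the integral is to be read as 1. Multiplying by $\varphi$ completes the proof. □

We call a family of job sets *$R$-enumerable* if it can be listed, possibly with repetitions, in polynomial time per entry, and the length $X$ of the list satisfies $\mathbb E[X^q]\le\exp(O(R))$ for each fixed $q$. The following counting principle will be used twice.

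**LEMMA 4**

*Suppose that we can list $\exp(O(R))$ descriptions, which do not depend on the processing times. Each description labels each job $j$ as in, out or undecided, in polynomial time and using no random data other than $p_j$. Suppose that, for each description, the expected number of undecided jobs is $O(R)$. For any given bound $e=O(R/\ell)$, the sets that contradict at most $e$ of the in and out labels of some description form an $R$-enumerable family.*

*Proof*

Choose a description $d$, a subset of its $U_d$ undecided jobs, and at most $e$ exceptions. With $N$ descriptions, this gives $X\le N(n+1)^e\max_d2^{U_d}$. By independence of the jobs,
$$\mathbb E\big[2^{qU_d}\big]\le\exp\big(2^q\,\mathbb E[U_d]\big)=\exp(O(R)).$$
Bounding $\max_d2^{qU_d}$ by $\sum_d2^{qU_d}$ proves the claim. □

**THEOREM 4**

*Under (5), there is a $t\ell^2$-enumerable family that contains the set*
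$$S(y)=\{j\in J_{\lceil y\rceil}:C_j\le y\}$$
*for every optimal sequence and every $y\in[0,3mn]$.*

*Proof*

A description consists of a price list and a value of $\tau$. Undecided jobs are as defined above. Among the other jobs, the early ones are labelled in and the rest are labelled out. By Lemmas 3 and 4, it suffices to find a description that $S(y)$ contradicts on $O(t\ell)$ jobs.

Take the list of Lemma 2 and $\tau=\lceil y\rceil$. Jobs outside $J_\tau$ are labelled correctly. Let $j\in J_\tau$ be neither undecided nor one of the exceptions of Lemma 2. Then $tp_{mj}>2\gamma\ge c+2$.

If $C_j\le y$, then job $j$ is early by (6). If $C_j>y+2tp_{mj}$, then the offer in (6) has
$$u>\tau-2-c+2tp_{mj}\ge\tau+tp_{mj}.$$
In that case, job $j$ is late, and hence not early. Its label can thus be wrong only if
$$y<C_j\le y+2tp_{mj}.\tag{7}$$

Consider the jobs that satisfy (7) and have $p_{mj}$ in the size class $(2^{-i-1},2^{-i}]$. Their completion times lie in an interval of length $2t\,2^{-i}$ and are more than $2^{-i-1}$ apart. There are at most $4t+1$ of them. Since $p_{mj}>\varepsilon\ge1/n$, the total number of wrong labels is at most $4m^2t\ell+(4t+1)\ell$. □

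## 3. Dominance criteria

This section concerns $F2\,||\sum C_j$. Write $a_j=p_{1j}$ and $b_j=p_{2j}$.

A job that is shorter than another on both machines need not precede it in an optimal sequence; see the discussion in [22]. Van de Velde [22, Theorem 2] proves that it may be put first if the two jobs have equal times on the second machine. We widen his condition as follows. Job $i$ is *favoured* over job $j$ if
$$0\le b_j-b_i\le a_j-a_i.$$
We do not claim that this is a precedence constraint. We show that few disjoint violations of it can straddle any one position.

An *inversion* in a sequence is a pair $(j,i)$ such that $j$ precedes $i$ although $i$ is favoured over $j$. Its *gap* is $b_j-b_i$, and its *length* is the difference between the two positions. Inversions are *disjoint* if they share no job.

**LEMMA 5**

*Consider disjoint inversions with gaps $\delta_1,\dots,\delta_N$ and lengths $l_1,\dots,l_N$. If the two jobs of each inversion are interchanged, then $\sum C_j$ increases by at most*
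$$n\max_e\delta_e-\sum_e\delta_el_e.$$

*Proof*

By (1),
$$y_k=Z_{2k}+\max_{l\le k}\big\{Z_{1l}-Z_{2l}+b_{\sigma(l)}\big\}.$$
The interchanges decrease $\sum_kZ_{2k}$ by exactly $\sum_e\delta_el_e$. None of the differences $Z_{1l}-Z_{2l}$ increases, because each inversion $(j,i)$ has $a_i-b_i\le a_j-b_j$. Each position is affected by at most one interchange, so $b_{\sigma(l)}$ increases by at most $\max_e\delta_e$. □

The case of a single inversion with gap zero is van de Velde's theorem. In general, the gains of the interchanges accumulate, whereas the loss is incurred only once.

**THEOREM 5**

*Let $S$ be an initial set of an optimal sequence. Any collection of disjoint inversions $(j,i)$ with $j\in S$, $i\notin S$ and gaps in $[1/n,1]$ has at most $3\sqrt{n\ell}$ members.*

*Proof*

Put $h=\sqrt{n\ell}$. At most $h$ of the inversions have length at most $h$, since their first jobs occupy distinct positions among the last $\lfloor h\rfloor$ positions of $S$.

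Suppose that $N$ of the longer inversions have their gaps in the size class $(2^{-e-1},2^{-e}]$. Lemma 5 and optimality give $Nh\,2^{-e-1}\le n\,2^{-e}$, so $N\le2n/h$. The total is at most $h+2n\ell/h=3h$. □

**LEMMA 6**

*Let $\varphi\le n$. For $\varphi$-smooth instances of $F2\,||\sum C_j$ with any precision, there is a $(\sqrt{\varphi n}\,\ell^{3/2})$-enumerable family that contains all initial sets of some optimal sequence.*

*Proof*

Put $G=\lceil\sqrt{\varphi n}\,\rceil$, so that $G\le n$.

First, suppose that $P<G$. By repeatedly interchanging inversions with gap zero, we obtain an optimal sequence in which jobs with equal $b_j$ appear in lexicographic order of $(a_j,j)$. An initial set is then determined by the number of its jobs with each of the $P$ possible values of $b_j$. This leaves at most $(n+1)^G$ sets.

Now suppose that $P\ge G$. Place job $j$ in the grid cell with
$$\operatorname{row}(j)=\lceil Gb_j\rceil\in\{1,\dots,G\},\qquad\operatorname{col}(j)=\lceil G(a_j-b_j)\rceil\in\{-G+1,\dots,G\}.$$
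A description is a sequence of integers $G\ge g_1\ge\dots\ge g_G\ge-G$, extended by $g_{G+1}=g_{G+2}=-G$. There are $\binom{3G}{G}\le8^G$ descriptions. A job in row $k$ is labelled out if its column exceeds $g_k$, in if its column is less than $g_{k+2}$, and undecided otherwise.

The undecided jobs lie in at most
$$\sum_{k=1}^G(g_k-g_{k+2}+1)\le5G$$
cells. If job $j$ lies in a given cell, then the second component of $\xi_j$ is confined to an interval of length $2/G$, and the difference of its two components to an interval of length $3/G$. This has probability at most $6\varphi/G^2$. The expected number of undecided jobs is therefore at most $30\varphi n/G\le30G$.

Let $S$ be an initial set of an optimal sequence. Call $(j,i)$ a *conflict* if
$$j\in S,\qquad i\notin S,\qquad\operatorname{row}(j)\ge\operatorname{row}(i)+2,\qquad\operatorname{col}(j)>\operatorname{col}(i).$$
Every conflict is an inversion with gap greater than $1/G\ge1/n$. Choose a maximal collection of disjoint conflicts and set its jobs aside. By Theorem 5, there are at most $6\sqrt{n\ell}$ such jobs. No conflict exists among the remaining ones.

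Let $g_k$ be the largest column of a remaining job of $S$ in row $k$ or higher, and let $g_k=-G$ if there is none. A remaining job labelled out is outside $S$ by definition. A remaining job labelled in belongs to $S$, for otherwise it would be part of a conflict. Thus, $S$ contradicts at most $6\sqrt{n\ell}$ labels, and Lemma 4 applies. □

## 4. The algorithm

We list a family of candidate initial sets and then optimize over all sequences that stay within it. The second step must keep track of the times at which the machines become free. These times are themselves determined by a few members of the family.

**LEMMA 7**

*Fix $m$. Given a family $\mathcal S$ that contains all initial sets of some optimal sequence, an optimal sequence can be found in time polynomial in $|\mathcal S|$ and the input length.*

*Proof*

Consider only partial sequences all of whose initial sets belong to $\mathcal S$. The *state* of such a sequence consists of its job set and its completion times on the $m$ machines. Two partial sequences in the same state have the same continuations at the same additional cost, so only a cheapest one need be retained. Generate the states in order of increasing cardinality by appending one job at a time.

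By (1), each completion time is determined by one job and at most $2m$ members of $\mathcal S$. Hence, there are at most $|\mathcal S|(n|\mathcal S|^{2m})^m$ states. □

An $R$-enumerable family with the property in Lemma 7 thus yields expected running time $\exp(O(R))$.

*Proof of Theorem 2*

If $\varphi>n$, enumerate all $n!$ sequences. Otherwise, combine Lemmas 6 and 7. □

### 4.1. RELEASE DATES

*Proof of Theorem 1(a)*

We first reduce to the case $r_j\le2mn$. Number the jobs so that $r_1\le\dots\le r_n$, and define
$$Y_0=0,\qquad Y_k=\max\{Y_{k-1},r_k\}+2m.$$
We claim that every optimal sequence satisfies $y_k\le Y_k$.

Assume this for $k-1$, with $y_0=0$, and put $T=\max\{Y_{k-1},r_k\}$. Some job $j\le k$ is absent from the first $k-1$ positions. If $r_{\sigma(k)}>T+m$, then moving job $j$ to position $k$ completes it by time $T+m$ and delays no other job. This strictly reduces the cost, which is impossible. Hence, $r_{\sigma(k)}\le T+m$ and $y_k\le T+2m=Y_k$.

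Split the job list after each $k$ for which $r_{k+1}\ge Y_k$. By the claim, applied to each part separately, an optimal schedule for a part ends by the time the next part is released. Since deleting jobs never delays the others, concatenating optimal schedules for the parts is optimal.

Within a part of $n'$ jobs, consecutive values $Y_k$ differ by $2m$, so all its release dates lie within $2mn'$ of the first. We take that first release date as the origin of time. The splitting does not depend on the processing times, so each part is again $\varphi$-smooth, with precision $P\ge n'$.

If $n'=1$ or $\varphi\rho>n'$, complete enumeration meets the stated bound. Otherwise, (5) holds for the part. Apply Theorem 4 with every $J_\tau$ equal to the whole part. The initial sets of an optimal sequence are $S(0)$ and the sets $S(y_k)$, so Lemma 7 gives the result. □

### 4.2. TOTAL WEIGHTED TARDINESS

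Here $m=1$, $r_j=0$, and $f_j(y)=w_j\max\{0,y-d_j\}$, where $d_j$ is the due date. Prices need not locate a job that finishes on time. We deal with such jobs by the modified due date argument of Lawler [17].

*Proof of Theorem 1(b)*

All jobs finish by time $n$, so we may assume that $d_j\le n$. As before, we may assume that $\varphi\rho\le n$. Apply Theorem 4 with $J_\tau=\{j:d_j\le\tau\}$.

Take an optimal sequence, put $e_j=\max\{d_j,C_j\}$, and reorder the jobs lexicographically by $(e_j,j)$. The original sequence meets the deadlines $e_j$, and hence so does this earliest deadline order. No tardiness increases and, by optimality, none decreases. We thus have an optimal sequence that is sorted by its own values $(e_j,j)$.

Let $I$ be its initial set ending with job $i$, and put $y=e_i$. The set
$$B=\{j:(d_j,j)\le_{\rm lex}(y,i)\}$$
is one of the $n+1$ initial segments of the due date order, and $B\subseteq J_{\lceil y\rceil}$. Clearly, $I\subseteq B\cap S(y)$. A job in $B\cap S(y)$ but not in $I$ must have $e_j=C_j=y$, and there is at most one such job.

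Intersect every member of the family from Theorem 4 with every possible $B$, and delete at most one job in all possible ways. This multiplies the size of the family by at most $(n+1)^2$ and produces all the required initial sets. Lemma 7 completes the proof. □

### 4.3. THE WORST CASE

We finally show what dropping the smoothness assumption would entail. The reduction uses equal times on the first machine, a case known to be strongly NP-hard (Hoogeveen and Kawaguchi [12]). What matters here is that the number of jobs is linear.

**THEOREM 6**

*Partition with $N$ items reduces in polynomial time to $F2\,||\sum C_j$ with $n=3N+3$ jobs. Hence, a worst-case running time of $\exp(O(n^\theta))$ for the latter problem would give $\exp(O(N^\theta))$ for Partition.*

*Proof*

Let the positive integers $x_1,\dots,x_N$ have sum $2T$, with $T$ an integer. Put
$$e_i=3T(N+1-i),\qquad B=T+\sum_ie_i,\qquad H=5nB.$$
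Every job has $a_j=2B$ and is specified by its *excess* $b_j-a_j$. There are two *long* jobs with excess $B$ and $N+1$ *final* jobs with excess $H$. For each $i$, there is a pair of *short* jobs with *sizes* $e_i$ and $e_i+x_i$; the excess of a short job is minus its size. Let $D_i$ be the total size of the first $i$ pairs. These pairs consist of the $2i$ largest short jobs, and $D_N=2B$.

The waiting time $W_k$ between the machines in position $k$ satisfies
$$W_1=0,\qquad W_{k+1}=\max\{0,\,W_k+b_{\sigma(k)}-2B\},$$
and $\sum C_j$ differs from $\sum W_k$ by a constant. Moreover, $W_k$ is within $2B$ of $H$ times the number of final jobs before position $k$. As $H>4nB$, the final jobs come last in every optimal sequence. It remains to minimize
$$\Omega=\sum_{k\le2N+2}W_k+(N+1)W_{2N+3}.$$

View $W_k$ as a stock. A long job adds $B$ units, and a short job removes as many units as its size and the stock allow. A unit added in position $k$ and removed in position $l$ contributes $l-k$ to $\Omega$. A unit that is never removed contributes at least $N+1$.

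For $i\le N$, a unit that contributes at most $i$ is removed within $i$ positions after a long job. There are at most $D_i$ such units, so
$$\Omega\ge\sum_{i=0}^N(2B-D_i).\tag{8}$$

If a partition exists, let each long job be followed by one job from each pair, in order of $i$, with total size $B$. This attains (8).

Conversely, suppose that (8) is attained. Then exactly $D_i$ units contribute at most $i$, for each $i\le N$. The short jobs within $i$ positions after a long job must therefore be exactly the first $i$ pairs. Hence, each long job is followed by a run containing one job from each pair, and that run removes all its $B$ units. Both runs then have total size exactly $B$, which yields a partition. □

## 5. Conclusions

For the problems treated here, every initial set of a suitable optimal sequence has a description of length $o(n)$ when $\varphi$ and $\rho$ are bounded. In the general case, the description consists of approximate Lagrangian prices and a list of exceptions. For two machines, a monotone boundary in the plane of the processing times replaces the prices.

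The results are asymptotic. The constants are large, we report no experiments, and we do not claim that an existing branch-and-bound code attains these bounds. Nor do we know whether the exponents $1/2$ and $2/3$ are best possible on smooth instances.

Two extensions seem to need new ideas. The first is to reach the exponent $1/2$ for every fixed $m$. This appears to require a version of Theorem 3 that bounds the regret within a short stretch of positions. The second is to allow different sequences on different machines. Our argument locates the last operation of a job through its cost, and it gives no comparable control over the intermediate operations.

## References

[1] J. Beck and T. Fiala, "Integer-making" theorems, Discr. Appl. Math. 3(1981)1–8.

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35(2006)855–881.

[3] R.W. Conway, W.L. Maxwell and L.W. Miller, *Theory of Scheduling* (Addison–Wesley, Reading, MA, 1967).

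[4] M. Cygan, M. Pilipczuk, M. Pilipczuk and J.O. Wojtaszczyk, Scheduling partially ordered jobs faster than $2^n$, arXiv:1108.0810.

[5] B. Detienne, R. Sadykov and S. Tanaka, The two-machine flowshop total completion time problem: Branch-and-bound algorithms based on network-flow formulation, Eur. J. Oper. Res. 252(2016)750–760.

[6] S.S. Dey, Y. Dubey and M. Molinaro, Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192.

[7] M.E. Dyer and A.M. Frieze, Probabilistic analysis of the multidimensional knapsack problem, Math. Oper. Res. 14(1989)162–176.

[8] M. Englert, H. Röglin and B. Vöcking, Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP, Algorithmica 68(2014)190–264.

[9] A.V. Fishkin, K. Jansen and M. Mastrolilli, On minimizing average weighted completion time: A PTAS for the job shop problem with release dates, in: *Proc. ISAAC 2003*, Lecture Notes in Computer Science 2906 (Springer, Berlin, 2003).

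[10] M.R. Garey, D.S. Johnson and R. Sethi, The complexity of flowshop and jobshop scheduling, Math. Oper. Res. 1(1976)117–129.

[11] M. Held and R.M. Karp, A dynamic programming approach to sequencing problems, J. SIAM 10(1962)196–210.

[12] J.A. Hoogeveen and T. Kawaguchi, Minimizing total completion time in a two-machine flowshop: Analysis of special cases, Math. Oper. Res. 24(1999)887–910.

[13] H. Hoogeveen, L. van Norden and S. van de Velde, Lower bounds for minimizing total completion time in a two-machine flow shop, J. Scheduling 9(2006)559–568.

[14] E. Ignall and L. Schrage, Application of the branch and bound technique to some flow-shop scheduling problems, Oper. Res. 13(1965)400–412.

[15] P. Kaminsky and D. Simchi-Levi, Probabilistic analysis and practical algorithms for the flow shop weighted completion time problem, Oper. Res. 46(1998)872–882.

[16] W.H. Kohler and K. Steiglitz, Exact, approximate and guaranteed accuracy algorithms for the flow-shop problem $n/2/F/\bar F$, J. Assoc. Comput. Mach. 22(1975)106–114.

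[17] E.L. Lawler, A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness, Ann. Discr. Math. 1(1977)331–342.

[18] J.K. Lenstra, A.H.G. Rinnooy Kan and P. Brucker, Complexity of machine scheduling problems, Ann. Discr. Math. 1(1977)343–362.

[19] L. Schrage and K.R. Baker, Dynamic programming solution of sequencing problems with precedence constraints, Oper. Res. 26(1978)444–449.

[20] L. Shang, *Exact Algorithms With Worst-case Guarantee For Scheduling: From Theory to Practice*, doctoral thesis (2017), arXiv:1712.02103.

[21] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. Assoc. Comput. Mach. 51(2004)385–463.

[22] S.L. van de Velde, Minimizing the sum of the job completion times in the two-machine flow shop by Lagrangian relaxation, Ann. Oper. Res. 26(1990)257–268.

[23] C.H. Xia, J.G. Shanthikumar and P.W. Glynn, On the asymptotic optimality of the SPT rule for the flow shop average completion time problem, Oper. Res. 48(2000)615–622.
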